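# Testing a convex Gaussian null by one projection: conditions for near-optimality among drift-robust and oracle tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the mean of $n$ observations from $N(x,I_d)$ lies in a closed convex set $X$ or at Euclidean distance at least $\epsilon$ from it. A sample-splitting test that computes one projection is compared, set by set, with two classes of tests. The first consists of all tests that keep their level when the null mean drifts inside $X$; here we assume $n\ge d$. The second consists of all tests that are valid for every convex set and access it through a projection oracle; here we assume that $X$ is rounded at scale $n^{-1/2}$, and pay a logarithm of the number of calls. The loss in sample size is $O(\log^2(md))$ if $X$ has a linear programming representation with $m$ inequalities, accurate to a fraction of $n^{-1/2}$. It is constant if $X$ is the $\epsilon$-neighborhood of any convex set, and $d^{o(1)}$ if $X$ has a polynomially conditioned interior at scale $\sqrt{d/n}$. An example shows that some assumption on $X$ is needed.

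**MSC 2010 subject classifications:** 62F03, 62C20.
**Keywords and phrases:** Hypothesis testing, convex optimization, nested alternatives, extended formulations.

Goldenshluger, Juditsky and Nemirovski [7] (GJN below) showed that a convex program yields a near-optimal test between two convex hypotheses. Their guarantee holds for each individual pair of sets, whether or not the minimax rate is known in closed form. In his discussion of that work, Agarwal [1] asked for an extension to nested alternatives, where $x\in X$ is tested against $\mathrm{dist}(x,X)\ge\epsilon$. This alternative is not convex, and the hardest pair of points no longer determines the difficulty of the problem.

Even for Gaussian observations, existing answers concern special shapes. The case where $X$ is a point is classical [8]. Wei, Wainwright and Guntuboyina [16] study non-oblique pairs of nested cones, and Kania et al. [11] study $\ell_p$ balls with $\ell_p$ separation. The closest work is that of Blanchard, Carpentier and Gutzeit [4]. They find the rates for half-spaces and balls and, up to logarithms, for orthants and inflated orthants. They leave general convex sets open.

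We prove a guarantee of the GJN type for large classes of convex sets in the Gaussian model. These include every polyhedron with a short description, however degenerate. One test without tuning parameters serves for all of them, and an explicit geometric quantity describes its sample size. The guarantee is relative to tests that share one of two features of the GJN approach: validity under a drifting parameter, or generic access to $X$ through convex optimization. We do not claim optimality among unrestricted tests, for which such a claim would be false.

## 1. Setup

Let $X\ne\mathbb R^d$ be a nonempty closed convex set. Write $\Pi$ for the Euclidean projection onto $X$ and $f(y)=|y-\Pi y|$ for the distance to $X$. We observe
$$\omega_t=x_t+\xi_t,\qquad t=1,\dots,n,$$
with independent $\xi_t\sim N(0,I_d)$. The hypotheses are
$$H_X:\ x_t\equiv x\in X\qquad\text{and}\qquad H_\epsilon:\ x_t\equiv x,\ f(x)\ge\epsilon .$$
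A test is *reliable* if both error probabilities are uniformly at most $0.05$.

A test is *drift-robust* if it rejects with probability at most $0.05$ whenever each $x_t$ is an $X$-valued Borel function of $\omega_1,\dots,\omega_{t-1}$. Such processes are instances of the quasi-stationary observations under which the GJN detectors keep their guarantees [10, Chapter 2]. The class includes betting tests, which threshold products of nonnegative factors having conditional mean at most one for every $x\in X$. It also includes tests based on mixtures of such products. See [15] for the general principle and [17] for betting against convex mean nulls.

An *oracle test with $q\ge1$ calls* sees the observations and makes at most $q$ adaptive calls to the exact projection onto an input set $K$. For every closed convex $K$ and every constant mean in $K$, it must reject with probability at most $0.05$. Power is required only on the input $K=X$. The test may be randomized, tailored to $X$ and $\epsilon$, and computationally unbounded.

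Following [4], we call $X$ *$r$-rounded* if each of its points lies in a closed ball of radius $r$ contained in $X$. The $r$-neighborhood of any closed convex set has this property.

Put $\sigma=n^{-1/2}$. Our two notions of a successful competitor with $n$ observations are:

- **(D)** $n\ge d$, and some drift-robust test is reliable. In this case we set $q=1$.
- **(O)** $X$ is $\sigma$-rounded, and some oracle test with $q$ calls is reliable on the input $X$.

In both cases $\epsilon\ge3\sigma$. This follows from the Neyman–Pearson lemma, applied to a boundary point of $X$ and its shift by $\epsilon$ along an outer normal. In particular, the requirement $n\ge d$ is automatic when $\epsilon\le3/\sqrt d$.

Throughout, $Z\sim N(0,I_d)$, $\|\cdot\|_2$ is the $L_2$ norm of a random variable, and $C,c$ are positive absolute constants. We use two standard facts. First, if $F$ is $a$-Lipschitz, then $\mathrm{Var}\,F(Z)\le a^2$ and $\mathbb P(F(Z)\le\mathbb EF(Z)-t)\le e^{-t^2/2a^2}$. Second, if $\varphi$ is convex, then $\mathbb E\varphi(z+A^{1/2}Z)$ is nondecreasing in the covariance $A$.

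## 2. Projection test and statistical guarantees

Let $Y$ and $Y'$ be the averages of the first and the next $\lfloor n/2\rfloor$ observations. Put $s_0=\lfloor n/2\rfloor^{-1/2}$, $p=\Pi Y$ and $v=Y-p$. The *projection test* rejects $H_X$ when
$$\langle v,Y'-p\rangle>3s_0|v|. \tag{1}$$
Here $v$ is the direction of the GJN detector that separates $X$ from the point $Y$. Learning a direction from part of the sample is a known device, used for convex nulls in regression by Javanmard and Lee [9] and for a point null by Kim and Ramdas [12]. Our contribution is the analysis of power and the matching lower bounds.

The Jacobian $D\Pi$ exists almost everywhere, is symmetric, and satisfies $0\preceq D\Pi\preceq I$. For $x\in\mathbb R^d$ and $s>0$, define
$$J=\mathbb E\,D\Pi(x+sZ),\qquad \Lambda=\mathrm{tr}\,J(I-J),\qquad T(x,s)=1+\Lambda+\|I-J\|_F .$$
The quantity $T$ acts as a local dimension. It gives the sample size
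$$n_\circ=\sup\big\{s^{-2}:\ \epsilon\le f(x)\le20s\sqrt{T(x,s)}\ \text{ for some }x\big\}. \tag{2}$$
We also use a coarser quantity. Let
$$G_x(s)=\|f(x+sZ)\|_2,\qquad \beta(s)=\sup_{x\in X}G_x(s).$$
Both functions are convex and nondecreasing in $s\ge0$, and $s/\sqrt2\le\beta(s)\le s\sqrt d$. Define $n_\beta=s_\epsilon^{-2}$, where $\beta(s_\epsilon)=\epsilon$.

**Theorem 1.** *For every $X$ and $\epsilon$, the following hold.*

1. *The projection test is drift-robust, and it is an oracle test with one call.*
2. *It is reliable whenever $n\ge8n_\circ+2$.*
3. *$n_\circ\le Cn_\beta$.*

Our main result is a converse.

**Theorem 2.** *Suppose that (D) or (O) holds with $n$ observations, and let $\sigma=n^{-1/2}$. Then $n_\circ\le Mn$ in each of the following cases.*

1. *$X$ is within Hausdorff distance $\sigma/40$ of an affine image of a polyhedron defined by $m\ge1$ inequalities and any number of equations. Here*
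$$M=C\big(\ln^2(20md)+\ln q\big).$$
2. *$X$ is $r$-rounded. Here*
$$M=C\big(1+\epsilon^2/r^2+\ln q\big).$$
3. *Every point of $X$ is within distance $R\sigma\sqrt d$ of the center of a ball of radius $\sigma\sqrt d$ contained in $X$, where $R\ge1$. Here, with $L=\ln(20dR)$,*
$$M=\exp\big(C\sqrt{L\ln L}\big)\,(1+\ln q).$$

*Consequently, the projection test is reliable with $10Mn$ or more observations. In cases 2 and 3 we also have $n_\beta\le Mn$.*

Case 1 requires no boundedness or conditioning, and the test need not know the polyhedron. It covers order restrictions, convex regression, and $\ell_1$ or total variation constraints. Through the approximation of Ben-Tal and Nemirovski [2], it also covers Euclidean balls and ellipsoids. For the same reason, rounding a polyhedron as required in (O) adds only polynomially many inequalities.

In the variable selection example of [1], $X$ is the subspace on which $k$ given coordinates vanish. Then $T=1+\sqrt k$, and (2) gives the classical sample size $\sqrt k/\epsilon^2$. Case 1 continues to apply when arbitrary linear constraints are imposed on the other coordinates.

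Case 2 covers the tolerant problem $\mathrm{dist}(x,K)\le\epsilon$ versus $\mathrm{dist}(x,K)\ge2\epsilon$ for every closed convex $K$. Under (D), the loss there is an absolute constant.

Case 3 applies, for every $n$, to any closed convex cone containing a unit ball whose center has norm at most $R$. For a cone, $n_\beta=\delta/\epsilon^2$, where $\delta=\mathbb Ef(Z)^2$ is the statistical dimension of the polar cone. Thus, if $R\le d^{O(1)}$ and $\epsilon\le3/\sqrt d$, the optimal drift-robust sample size is $\delta/\epsilon^2$ up to a factor $d^{o(1)}$.

The restriction on competitors cannot be removed. For a ball of radius $\epsilon$, a chi-squared test is reliable with of order $\sqrt d/\epsilon^2$ observations [4, Theorem 5.1], whereas $n_\beta\ge d/(4\epsilon^2)$.

The proof of Theorem 1 rests on a few identities that we also need later. Fix $x$ and $s$, and write $p=\Pi(x+sZ)$, $v=x+sZ-p$, $\bar p=\mathbb Ep\in X$ and $\Delta=f(x)$. Gaussian integration by parts gives
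$$p=\bar p+sJZ+w,\qquad v=(x-\bar p)+s(I-J)Z-w, \tag{3}$$
where $\mathbb Ew=0$ and $\mathbb EwZ^\top=0$. Put $V=|x-\bar p|^2+\mathbb E|w|^2$ and $G=G_x$. Since the gradient of $f^2/2$ at $x+sZ$ is $v$,
$$G(s)^2=V+s^2\|I-J\|_F^2,\qquad G(s)G'(s)=s\,\mathrm{tr}(I-J). \tag{4}$$
The inequality $\langle v,\Pi x-p\rangle\le0$ yields
$$V-s^2\Lambda=\mathbb E\langle v,x-p\rangle\le\langle x-\bar p,x-\Pi x\rangle\le(V+\Delta^2)/2 .$$
Together with $\bar p\in X$, this gives
$$\Delta^2\le V\le\Delta^2+2s^2\Lambda. \tag{5}$$

*Proof of Theorem 1.*

1. Under a drifting null, $\langle v,x_t-p\rangle\le0$ for every $t$. The left side of (1) is therefore at most the inner product of $v$ with the average noise in the second half. Given the first half, this inner product has law $N(0,s_0^2|v|^2)$. The argument applies to every closed convex set.

2. Let $\Delta\ge\epsilon$ and $s\in[s_0,2s_0]$. Then $s^{-2}>n_\circ$, so $V\ge\Delta^2>400s^2T$. By (4), $G(s)\le\sqrt V+sT\le V/(19s)$, and hence
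$$-\Big(\frac{G(s)}{s}\Big)'=\frac{V-s^2\Lambda}{s^2G(s)}\ge\frac{18}{s}.$$
Integrating gives $2G(s_0)-G(2s_0)\ge24s_0$.

   Write $Y=x+s_0Z$ and $W=2f(x+s_0Z)-f(x+2s_0Z)$. Since $\mathbb Ef(Y)\ge G(s_0)-s_0$, we have $\mathbb EW\ge22s_0$. As $W$ is $4s_0$-Lipschitz in $Z$, it exceeds $8s_0$ with probability at least $0.99$. On that event $u=v/|v|$ is the gradient of $f$ at $Y$, and convexity gives
$$\langle u,x-p\rangle=f(Y)-\langle u,s_0Z\rangle\ge W>8s_0 .$$
The test then rejects unless an independent standard normal variable is below $-5$.

3. Take a pair $(x,s)$ appearing in (2), and put $b=\beta(2s)\ge\sqrt2s$. We have $\Delta\le G(s)\le G(2s)\le\Delta+b$. By (4) and convexity of $G$, it follows that $s^2\,\mathrm{tr}(I-J)\le(\Delta+b)b$. Since $T\le2+2\,\mathrm{tr}(I-J)$, we obtain $\Delta^2\le400(2\Delta b+3b^2)$. This forces $b\ge\epsilon/1000$, so $\beta(2000s)\ge\epsilon$ and $s\ge s_\epsilon/2000$. □

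## 3. Lower bounds from Gaussian priors

Both lower bounds use a prior that lies far from $X$ while its posterior mean stays close to $X$. Put $\kappa=1/(32\ln(20q))$. We call $N(z,\Sigma)$ *masked* if
$$z\in X,\qquad \Sigma\preceq\kappa\sigma^2I,\qquad \|f(z+2\Sigma Z/\sigma)\|_2\le\sigma/10. \tag{6}$$

**Proposition 3.** *Under (D) or (O), every masked prior satisfies $\|f(z+\Sigma^{1/2}Z)\|_2\le2\epsilon$.*

*Proof.* Let the constant mean $\theta$ have a Gaussian prior with covariance $\Sigma$. After $t\le n$ observations, the posterior covariance is $\Sigma_t=\Sigma(I+t\Sigma)^{-1}$. The posterior mean $\mu_t$ equals the prior mean plus a centered Gaussian vector $W_t$ with covariance $\Sigma-\Sigma_t\preceq\Sigma^2/\sigma^2$. By (6), both $\|f(z+W_t)\|_2$ and $\|f(z+2W_t)\|_2$ are at most $\sigma/10$.

1. Assume (D), and take the prior mean to be $z$. Under the resulting mixture, the law of $\omega_{t+1}$ given the past is $N(\mu_t,I+\Sigma_t)$. Consider the drifting null $x_{t+1}=\Pi\mu_t$. By the chain rule, the Kullback–Leibler divergence of the mixture from this null is
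$$\frac12\sum_{t<n}\Big(\mathbb Ef(\mu_t)^2+\mathrm{tr}\,\Sigma_t-\ln\det(I+\Sigma_t)\Big)\le\frac1{200}+\frac{\kappa^2d}{4n}\le\frac1{100}.$$
By Pinsker's inequality, the test rejects under the mixture with probability at most $0.14$.

2. Assume (O). Let $z_1$ be the center of a ball of radius $\sigma$ in $X$ that contains $z$, and take the prior mean to be $(z+z_1)/2$. Then $\mu_n$ is the midpoint of $z_1$ and $z+2W_n$. With probability at least $0.96$ we have $f(z+2W_n)\le\sigma/2$. In that case, by convexity, $X$ contains the ball of radius $\sigma/4$ about $\mu_n$.

   Run the test with the oracle for $X$. Each query $y$ defines the set
$$H_y=\{u:\langle y-\Pi y,u-\Pi y\rangle\le0\}\supseteq X .$$
These sets depend only on the data and the internal randomness. On the event above, each of them misses $\theta$ with conditional probability at most $e^{-1/(32\kappa)}=1/(20q)$. Hence all of them contain $\theta$ with probability at least $0.91$.

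   When they do, every answer is also the correct projection onto $\overline{\mathrm{conv}}(X\cup\{\theta\})$. On that input $\theta$ is a null mean, so the test rejects with probability at most $0.05$. On the input $X$ it therefore rejects with probability at most $0.14$.

In both cases reliability gives $\mathbb P(f(\theta)\ge\epsilon)\le0.14/0.95$, so the median of $f(\theta)$ is at most $\epsilon$. Its standard deviation is at most $\sqrt\kappa\sigma$, and so $\|f(\theta)\|_2\le\epsilon+2\sqrt\kappa\sigma$. Moving the prior mean back to $z$ costs at most $\sigma/2$. The claim follows from $\sigma\le\epsilon/3$. □

To construct a masked prior, we will replace the $X$-valued vector $\Pi(x+sZ)$ by a Gaussian one. For a square-integrable map $h$, define
$$\mathcal L_\gamma h=\mathbb Eh(Z)+\gamma\,\mathbb E[h(Z)Z^\top]\,Z .$$
For $0\le\gamma\le1$, Bessel's inequality gives $\|\mathcal L_\gamma h\|_2\le\|h(Z)\|_2$. The next lemma is a one-sided analogue of Pisier's K-convexity estimate [14], with a short linear description in place of symmetry. Its central step is the familiar level-one inequality for nonnegative functions.

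**Lemma 4.** *Let $S\subseteq\mathbb R^d$ be an affine image of a polyhedron with $m\ge1$ inequalities, and let $h:\mathbb R^d\to S$ be $s$-Lipschitz. If $0\le\gamma\le1/(6\ln(20md))$, then $\|\mathrm{dist}(\mathcal L_\gamma h,S)\|_2\le4s$.*

*Proof.* By scaling, take $s=1$, and put $L=\ln(20md)$. Define $h_0$ by projecting the argument onto the centered ball of radius $\sqrt d$, rounding to a finite $1$-net of that ball, and applying $h$. Then $h_0$ takes finitely many values, its range has diameter at most $2\sqrt d$, and
$$\|h(Z)-h_0(Z)\|_2\le\|(|Z|-\sqrt d)_+\|_2+1\le2 .$$
It therefore suffices to prove the bound $2$ for $h_0$.

Write $S=\pi(\tilde S)$, where $\pi$ is affine and $\tilde S=\{l_1\ge0,\dots,l_m\ge0\}$ inside an affine space. Choose a preimage of each value of $h_0$, obtaining a map $\tilde h$ into $\tilde S$. Let $y_i$ be a value of $\tilde h$ at which $l_i$ is largest. Set $\alpha=1/(2\sqrt d)$ and
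$$y=(1-\alpha)\,\mathbb E\tilde h(Z)+\frac\alpha m\sum_iy_i\in\tilde S .$$
Then $|\pi(y)-\mathbb Eh_0(Z)|\le1$. The slack $g_i=l_i(\tilde h(Z))$ lies in $[0,l_i(y_i)]$, and
$$l_i(y)\ge\tfrac12\mathbb Eg_i+\tfrac\alpha m\,l_i(y_i).$$
With $t=\sqrt{2L}$, every unit vector $u$ satisfies
$$\mathbb Eg_i\langle u,Z\rangle\le t\,\mathbb Eg_i+l_i(y_i)\,\mathbb E(\langle u,Z\rangle-t)_+\le t\,\mathbb Eg_i+e^{-L}l_i(y_i)\le2t\,l_i(y).$$
Thus $|\mathbb Eg_iZ|\le2t\,l_i(y)$. The Gaussian point $y+\gamma\mathbb E[\tilde h(Z)Z^\top]Z$ therefore violates the $i$th inequality with probability at most $e^{-1/(16\gamma^2L)}\le e^{-2L}$.

Let $A=\mathbb Eh_0(Z)Z^\top$, so that $\|A\|_F\le2\sqrt d$. By the union bound, $\pi(y)+\gamma AZ\in S$ outside an event of probability at most $1/(400d^2)$. On that event its distance to $S$ is at most $|AZ|$, and $\mathbb E|AZ|^4\le3\|A\|_F^4$. By Cauchy–Schwarz, this distance has $L_2$ norm at most $1$. Replacing $\pi(y)$ by $\mathbb Eh_0(Z)$ adds at most $1$. □

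*Proof of Theorem 2, case 1.* Take a pair $(x,s)$ appearing in (2). Suppose, for a sufficiently small $c$, that
$$s\le\frac{c\,\sigma}{\ln(20md)+\sqrt{\ln(20q)}}. \tag{7}$$
We derive a contradiction, which proves the claim.

Since $20s\sqrt T\ge\epsilon\ge3\sigma$, we have $T\ge2$. Thus $J\ne I$ and $T_0:=T-1\ge T/2$. Define
$$Q=\frac12\Big(J+\frac{I-J}{\|I-J\|_F}\Big),\qquad \Sigma=\lambda^2s^2Q,\qquad\lambda=4000 .$$
Then $0\preceq Q\preceq I$ and $\mathrm{tr}\,Q(I-J)=T_0/2$.

*The prior $N(\bar p,\Sigma)$ is masked.* We have $\bar p\in X$, and $\Sigma\preceq\kappa\sigma^2I$ by (7). Put $\gamma=\lambda^2s/\sigma$, which is at most $1/(6\ln(20md))$ by (7). Then
$$\bar p+2\Sigma Z/\sigma=\mathcal L_\gamma p+\gamma s\,\frac{(I-J)Z}{\|I-J\|_F},$$
and the last term has $L_2$ norm at most $s$.

Let $S$ be the set approximating $X$, and let $h(Z)$ be the projection of $p$ onto $S$. This map is $s$-Lipschitz, and $|h(Z)-p|\le\sigma/40$. Passing from $p$ to $h$ and from $X$ to $S$ costs at most $\sigma/40$ each. Lemma 4 now gives
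$$\|f(\bar p+2\Sigma Z/\sigma)\|_2\le\sigma/20+4s+s\le\sigma/10 .$$

*The prior is far from $X$.* Let $U,U'$ be independent standard Gaussian vectors, and use the coupling
$$\theta=\bar p+\lambda sQ^{1/2}U,\qquad Z=Q^{1/2}U+(I-Q)^{1/2}U'.$$
Since $\langle v,\Pi\theta-p\rangle\le0$ and $\theta$ depends only on $U$,
$$\mathbb E\langle v,\theta-p\rangle\le\mathbb E\langle v,\theta-\Pi\theta\rangle\le\|\mathbb E[v\mid U]\|_2\,\|f(\theta)\|_2 . \tag{8}$$
By (3) and $\mathbb E[U\mid Z]=Q^{1/2}Z$, the left side of (8) equals
$$\lambda s^2\,\mathrm{tr}\,Q(I-J)-s^2\Lambda+\mathbb E|w|^2\ \ge\ (\lambda/2-1)s^2T_0 .$$
By (2) and (5), $V\le802s^2T_0$. Using (3) and $\mathbb E[Z\mid U]=Q^{1/2}U$, we obtain
$$\|\mathbb E[v\mid U]\|_2\le\sqrt V+s\|(I-J)Q^{1/2}\|_F\le\sqrt V+s\sqrt{T_0/2}\le30s\sqrt{T_0}.$$
Thus (8) gives $\|f(\theta)\|_2>60s\sqrt{T_0}$. On the other hand, $\epsilon\le20s\sqrt T\le30s\sqrt{T_0}$. This contradicts Proposition 3. □

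## 4. Extensions to non-polyhedral hypotheses

Without a short linear description, we instead use the interior of $X$ to accommodate the posterior mean. By part 3 of Theorem 1, it is enough to bound $n_\beta$.

*Proof of Theorem 2, case 2.* Decreasing $r$ if necessary, assume $r\le\epsilon$. Let $\tau_0=\sigma\min\{\sqrt\kappa,\,r/(12\epsilon)\}$. We claim that $\beta(\tau_0)\le3\epsilon$. By convexity this gives $n_\beta\le9/\tau_0^2$, as required.

If the claim fails, then $G_x(\tau)=3\epsilon$ for some $x\in X$ and $\tau\le\tau_0$. Let $x_1$ be the center of a ball of radius $r$ in $X$ that contains $x$. Put $z=(x+x_1)/2$, $\Sigma=\tau^2I$ and $\gamma=4\tau/\sigma\le r/(3\epsilon)$. The point $z+2\Sigma Z/\sigma$ is the midpoint of $x_1$ and $x+\gamma\tau Z$, so
$$f(z+2\Sigma Z/\sigma)\le\tfrac12\big(f(x+\gamma\tau Z)-r\big)_+ .$$
Since $\mathbb Ef(x+\gamma\tau Z)\le\gamma G_x(\tau)\le r$, the right side has $L_2$ norm at most $\gamma\tau/2\le\sigma/10$. Hence $N(z,\Sigma)$ is masked. Proposition 3 gives $G_x(\tau)\le2\epsilon+r/2<3\epsilon$, a contradiction. □

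For case 3 we move from an interior ball towards the boundary, discarding a controlled number of directions at each step. The following proposition supplies one step. Its second part uses Eldan's stochastic localization [6], in the form of Lee and Vempala [13]. The idea of comparing the localization martingale with a Gaussian from below appears in Bizeul and Klartag [3].

**Proposition 5.** *Let $K\subseteq\mathbb R^d$ be closed and convex.*

1. *Suppose that $K$ contains the centered ball of radius $1/R\le1$. Let $g=\|\mathrm{dist}(2Z,K)\|_2$ and $\alpha=1/(4Rd^{3/2})$. Then $\mathbb P(Z\in K)\ge\frac14\alpha^{4g^2}$.*
2. *Suppose that $\mathbb P(Z\in K)\ge e^{-k}$, and let $\tau=2^{-13}/\sqrt{\ln(20d)}$. There are $z\in K$ with $|z|^2\le2k$ and an orthogonal projection $P$ of corank at most $k$ such that $\|\mathrm{dist}(z+\tau PZ,K)\|_2\le1$.*

*Proof.*

1. By (4) and convexity, $\mathbb E\,\mathrm{tr}(I-D\Pi_K(Z))\le g^2$. By Markov's inequality, the set
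$$B=\{u:\ |u|\le2\sqrt d,\ \mathrm{tr}(I-D\Pi_K(u))\le4g^2\}$$
has Gaussian measure at least $1/2$. The map $\Psi(u)=(1-\frac1{2d})\Pi_Ku+\alpha u$ is Lipschitz and strictly monotone, hence injective. It satisfies $|\Psi(u)|\le|u|$. It maps $B$ into $K$, because $2d\alpha|u|\le1/R$ on $B$.

   For $a\in[0,1]$ we have $a+\alpha\ge\alpha^{1-a}$. Applying this to the eigenvalues of $D\Pi_K$ gives $\det D\Psi\ge\frac12\alpha^{4g^2}$ on $B$. The change of variables formula finishes the proof.

2. *Choosing a section.* For an affine subspace $E$, put
$$\psi(E)=(2\pi)^{-\dim E/2}\int_{K\cap E}e^{-|u|^2/2}\,du\le1,$$
and let $\nu_E$ be the corresponding probability measure on $K\cap E$. Start with $E=\mathbb R^d$. Suppose that $\nu_E$ has variance below $1/16$ in some unit direction parallel to $E$. A density of variance $a$ has supremum at least $(12a)^{-1/2}$, so the marginal density in that direction exceeds $\sqrt{4/3}$ somewhere. Passing to the corresponding hyperplane of $E$ multiplies $\psi$ by at least $\sqrt{8\pi/3}>e$.

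   This can happen at most $k$ times. We end with a subspace $E$ of codimension at most $k$, on which $\nu_E$ has covariance at least $I/16$ and $\psi(E)\ge e^{-k}$. Let $z\in K$ be the mean of $\nu_E$, and let $P$ project onto the directions of $E$.

   Let $u_0$ be the point of $E$ nearest the origin. Then $-\ln\psi(E)-|u_0|^2/2$ is the divergence of $\nu_E$ from $N(u_0,P)$, which is at least $|z-u_0|^2/2$. Hence $|z|^2\le2k$. If $E$ is a point, we are done. Otherwise we work in $E$.

   *Controlling the covariance.* Draw $\zeta\sim\nu_E$ and observe $t\zeta$ plus an independent Brownian motion. Let $a_t\in K$ and $\Gamma_t$ be the posterior mean and covariance, and put $\bar\zeta=\zeta-a_t$. For a Brownian motion $B_t$, the localization equations are
$$da_t=\Gamma_t\,dB_t,\qquad d\Gamma_t=dN_t-\Gamma_t^2\,dt,\qquad dN_t=\sum_iH_i\,dB_{t,i},$$
where $H_i=\mathbb E_t[\bar\zeta_i\bar\zeta\bar\zeta^\top]$ and $N_0=0$.

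   Each posterior is $1$-strongly log-concave. By the Brascamp–Lieb inequality [5], $\mathrm{Var}_t\,\varphi\le\mathbb E_t|\nabla\varphi|^2$, and in particular $\Gamma_t\preceq I$. For a unit vector $u$, let $A=\mathbb E_t[\langle u,\bar\zeta\rangle\bar\zeta\bar\zeta^\top]$. Then
$$\sum_i|H_iu|^2=\|A\|_F^2=\mathrm{Cov}_t\big(\langle u,\bar\zeta\rangle,\bar\zeta^\top A\bar\zeta\big)\le2\|A\|_F ,$$
so $\sum_iH_i^2\preceq4I$.

   The second derivative of $\mathrm{tr}\,e^N$ in a direction $H$ is at most $\mathrm{tr}(e^NH^2)$. By Itô's formula, $e^{-2\eta^2t}\,\mathrm{tr}\,e^{-\eta N_t}$ is therefore a supermartingale for every $\eta>0$. Let $t_0=2^{-16}/\ln(20d)$. The maximal inequality, optimized over $\eta$, gives
$$\mathbb P\big(\lambda_{\min}(N_t)\le-1/64\text{ for some }t\le t_0\big)\le d\exp(-2^{-15}/t_0)\le1/d .$$
Outside this event, $\Gamma_t\succ I/32$ on $[0,t_0]$.

   *Comparing with a Gaussian.* Let $\tilde\Gamma_t$ equal $\Gamma_t$ until its smallest eigenvalue reaches $1/32$, and $I$ afterwards. Put $\tilde a_t=z+\int_0^t\tilde\Gamma\,dB$. By Itô's isometry, $\mathbb E|\tilde a_{t_0}-a_{t_0}|^2\le1$. The function
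$$F(t,y)=\mathbb E\,\mathrm{dist}\big(y+\sqrt{t_0-t}\,PZ/32,\,K\big)^2$$
is convex in $y$. The drift of $F(t,\tilde a_t)$ is $\frac12\mathrm{tr}[\nabla^2F\,(\tilde\Gamma_t^2-I/32^2)]$, which is nonnegative. Hence $F(0,z)\le\mathbb E\,\mathrm{dist}(\tilde a_{t_0},K)^2\le1$. Since $\sqrt{t_0}/32=\tau$, this is the claim. □

*Proof of Theorem 2, case 3.* Let $\ell=\lceil\sqrt{L/\ln L}\rceil$ and $\rho=(2R\sqrt d)^{1/\ell}$, and take $\tau$ from Proposition 5. The conclusion of Proposition 3 and the ratio $n_\beta/n=(\sigma/s_\epsilon)^2$ are unchanged when $X$, $\epsilon$ and $\sigma$ are rescaled together. We may therefore choose units in which
$$\sigma=\max\{8\rho/\tau,\ 2/\sqrt\kappa\}.$$
In these units $\epsilon\ge\sigma\ge10$.

Fix $x\in X$. Contracting the assumed ball towards $x$ gives a ball in $X$ of radius $2\sqrt d$, whose center $y_0$ satisfies $|y_0-x|\le2R\sqrt d$. For $0\le i\le\ell$, put
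$$y_i=x+\rho^{-i}(y_0-x),\qquad g_i=G_{y_i}(2).$$
Then $g_0\le2$ and $|y_\ell-x|\le1$. Moreover, $X$ contains the ball of radius $1/R$ about each $y_i$.

Apply both parts of Proposition 5 to $X-y_i$. With $k=CL(1+g_i^2)$, we obtain $z\in X$ and a projection $P$ of corank at most $k$ such that
$$|z-y_i|^2\le2k,\qquad \|f(z+\tau PZ)\|_2\le1 .$$
Let $z'=x+(z-x)/\rho$. By convexity, $\|f(z'+\tau PZ/\rho)\|_2\le1$. Our choice of $\sigma$ then makes $N(z',4P)$ masked, so Proposition 3 gives $\|f(z'+2PZ)\|_2\le2\epsilon$. Restoring the center and the discarded directions, we find
$$g_{i+1}\le2\epsilon+\sqrt{2k}+2\sqrt k\le2\epsilon+C\sqrt L\,(1+g_i).$$
Iterating gives $G_x(2)\le g_\ell+1\le(C\sqrt L)^\ell\epsilon$. As $x$ was arbitrary, convexity of $\beta$ yields $s_\epsilon\ge2(C\sqrt L)^{-\ell}$. Therefore
$$n_\beta/n\le\sigma^2(CL)^\ell\le C\big(Le^{2L/\ell}+\ln(20q)\big)(CL)^\ell ,$$
and the choice of $\ell$ gives the stated bound. □

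Some assumption on $X$ is necessary in Theorem 2. On a thin set with a semidefinite description, a direction that depends quadratically on the data can outperform the projection.

**Proposition 6.** *For all large $k$, with $d=k^3+k^4$, there are a spectrahedron $X\subset\mathbb R^d$ and $\epsilon>0$ with the following properties.*

1. *Condition (D) holds with $n=3d$.*
2. *The projection test with $2\lceil d^{1/100}n\rceil$ observations is not reliable.*

*Proof.* Choose units in which an average of $d$ observations has identity covariance. Let $b=k^{-1/12}$ and
$$K=\{(g,bA):\ A=A^\top\succeq gg^\top,\ \mathrm{tr}A\le1\}\subset\mathbb R^k\times\mathbb R^{k\times k}.$$
Let $X$ be the product of $k^2$ copies of $K$, let $h_X$ be its support function, and put $\epsilon^2=k^{2+11/24}$. The set $X$ contains $0$ and has radius at most $\sqrt2k=o(\epsilon)$. Subscripts $j1$ and $j2$ denote the two components of block $j$, and $|\cdot|$ is the Frobenius norm on matrices.

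1. Split the sample into three consecutive parts with averages $Y^0,Y,Y'$. Set $c_j=0$ if $|Y^0_{j1}|^2-k\ge k^{2/3}/2$, and $c_j=k^{-1/3}$ otherwise. Put
$$v_{j1}=Y_{j1},\qquad v_{j2}=Y_{j2}-c_j(Y_{j1}Y_{j1}^\top-I),$$
and reject when $\langle v,Y'\rangle>h_X(v)+3|v|$. This test is drift-robust, by the argument used for Theorem 1.

   Under the alternative, $|x|\ge\epsilon$. By chi-squared concentration, with probability $1-o(1)$ every block satisfies $c_j|x_{j1}|\le1$, and every block with $c_j=0$ has $|x_{j1}|^2\ge k^{2/3}/4$. Condition on such a value of $Y^0$. Then
$$\mathbb E\langle v,x\rangle=\sum_j\big(|x_j|^2-c_jx_{j1}^\top x_{j2}x_{j1}\big)\ge|x|^2/2 .$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\langle v,x\rangle\le C|x|^2$. Also $\mathbb E|v|^2\le C(|x|^2+d)$, and $\sqrt d=o(\epsilon^2)$.

   The contribution of block $j$ to $h_X(v)$ is at most
$$\max_{|g|\le1}\big(\langle Y_{j1},g\rangle-bc_j\langle Y_{j1},g\rangle^2\big)+b\big(\|Y_{j2}\|_{\mathrm{op}}+1\big).$$
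The maximum is at most $k^{5/12}/4$ when $c_j>0$, and at most $|Y_{j1}|$ when $c_j=0$. In the latter case $\sqrt k\le4k^{-1/6}|x_{j1}|^2$. Since $\mathbb E\|Y_{j2}\|_{\mathrm{op}}\le2\sqrt k+|x_{j2}|$, summing over blocks gives
$$\mathbb Eh_X(v)\le3k^{2+5/12}+2k|x|+4k^{-1/6}|x|^2=o(|x|^2).$$
As $h_X\ge0$, the Markov and Chebyshev inequalities show that the power tends to one uniformly.

2. Take $|x|=2\epsilon$, so that $f(x)\ge\epsilon$. The projection test uses $Y=x+sZ$ with $k^{-1/48}\le s\le1$. With probability $1-o(1)$,
$$h_X(Z)\ge\sum_j\big(|Z_{j1}|-b\|Z_{j2}\|_{\mathrm{op}}\big)\ge k^{5/2}/2 .$$
For $p=\Pi Y$ and every $u\in X$, we have $\langle Y,p\rangle\ge\langle Y,u\rangle-|u|^2/2$. Hence $s\langle Z,p\rangle\ge s\,h_X(Z)-C\epsilon^2$. Since $\epsilon^2=o(sk^{5/2})$,
$$\langle Y-p,x-p\rangle=|x-p|^2+s\langle Z,x\rangle-s\langle Z,p\rangle<0$$
with probability $1-o(1)$. The power of (1) is therefore at most $0.01$ for large $k$. □

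Taken together, these results give nested alternatives a counterpart of the GJN theory, for the sets and competitors of Theorem 2. One convex program produces the test, and a Gaussian prior replaces the least favorable pair in the proof of near-optimality.

Several questions remain. We do not know the sharp logarithmic factor in case 1, or whether the loss in case 3 is in fact polylogarithmic. Proposition 6 concerns the projection test only, so another efficient test might be near-optimal under drift for every convex set. Finally, our power bounds use Gaussian noise, and the Poisson and discrete observation schemes of GJN are not covered.
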